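# A Short Proof of Piecewise Strong Convexity for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Milne proved that the loss of a ReLU network with weight decay is piecewise strongly convex on an explicit open set, where its differentiable critical points and local minima are all isolated local minima. We derive both theorems from a bound on one coefficient of a matrix polynomial. In an arbitrary direction, the bound gives piecewise strong convexity. For a network with $H$ hidden layers, the resulting threshold is $H+1$ times the original one, and this is optimal. In the radial direction, the bound shows that the origin is the only possible local minimum or differentiable critical point in the set, which replaces the longest argument of the original paper.

## 1 Introduction

The loss function of a ReLU network is in general neither convex nor smooth, and few statements about it hold at every depth and for every training set. Where does weight decay overcome its negative curvature? What critical points can lie there?

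These questions are addressed in [7] for networks with quadratic error. That paper exhibits an open set of weights on which

1. the regularized loss is piecewise strongly convex,
2. differentiable critical points are local minima, and
3. local minima are isolated.

The proof of the first statement freezes the ReLUs at a base point, absorbs them into auxiliary weights and directions, and differentiates twice, one sample at a time. The estimate is then carried to the closures of the activation regions, and from there to open neighbourhoods. The other two statements are deduced by following a line segment through the pieces that meet at a point, using a continuation argument and a limit of difference quotients.

Our contribution is a shorter proof of all three statements, on a larger set. It rests on three changes.

- **One coefficient is estimated.** We treat the outputs on the whole training set as one multilinear map and read off its $t^2$ coefficient along a line. No auxiliary weights or derivative formulas for the network are needed.
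- **The pieces are defined by an equation.** A piece is the set where the network agrees with a given multilinear map. The estimate holds for every such map at every weight, so boundaries need no attention and the open neighbourhoods are explicit.
- **Critical points are tested along one ray.** The loss is a polynomial on each ray from the origin, and the same estimate bounds its slope. We never pass from one piece to another.

The first two changes shorten the argument of [7] while keeping its basic strategy. The third replaces an argument entirely, and is the largest saving.

### 1.1 Related Work

The closest work is [7], which contains the only earlier proof of these theorems known to us. We take from it the ideas of freezing the ReLUs, discarding the non-negative part of the Hessian, and bounding the rest by products of operator norms. Our Lemma 2 is its Lemma 4, with essentially the same proof. No result of [7], or of any other paper cited here, is assumed.

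The piecewise multilinear view of ReLU networks is developed in [6], and the norm $\|\cdot\|_*$ below is used in [2]. Our treatment of pairs of layers is the familiar argument for block diagonal dominance; see [1].

Using homogeneity to constrain stationary points is also an established idea. It gives norm identities and rank bounds for the logistic loss in [5], and bounds on the weight decay at which a network collapses to zero in [4]. Appendix C.5 of [3] bounds the residual part of the Hessian for ReLU networks, and uses Euler's identity to evaluate it in the radial direction at a stationary point. That weight decay can create a local minimum at the origin is shown for deep linear networks in [8]. Here we apply homogeneity to the set from [7], where non-zero critical points had been excluded in that paper only for linear networks.

## 2 Summary of Results

We first state the two main theorems of [7] informally. Section 3.1 contains the estimate behind both, and Section 3.2 uses it to obtain the first.

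**Theorem 1.** *For a scalar ReLU network with $H$ hidden layers, quadratic error and weight decay, the regularized loss $\ell_\lambda$ is piecewise strongly convex on an explicit open set $U$. This set contains every point of a given norm ball whose training error is small enough. It contains the origin if $H\ge2$, and all global minimizers if $\inf\ell_\lambda$ is small enough.*

The precise version consists of (4), Lemma 2 and Theorem 3. The restriction $H\ge 2$ in the claim about the origin also appears in [7, Section 3.3]. Section 3.3 below gives the second theorem, in the stronger form of Theorem 4.

**Theorem 2.** *A point of $U$ that is a differentiable critical point or a local minimum of $\ell_\lambda$ is an isolated local minimum.*

Section 4 shows that our constant cannot be improved and that the restriction $H\ge2$ cannot be dropped.

## 3 Theoretical Results

Fix $H\ge1$ and widths $n_0,\dots,n_{H+1}$, with $n_{H+1}=1$. The weights are $W=(W_0,\dots,W_H)\in\mathbb R^m$, where $W_i\in\mathbb R^{n_i\times n_{i+1}}$, and the network is

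$$y(a,W)=\sigma(W_H^T\sigma(\cdots\sigma(W_0^Ta)\cdots)),$$

with $\sigma(x)=\max(x,0)$ applied to each coordinate. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $\|W\|_*=\max_i\|W_i\|_2$. Note that $\sum_i\|W_i\|_2^2\le\|W\|^2$. When $H=1$, the factor $\|W\|_*^{H-1}$ is read as $1$.

The training data are $\{a_k,f(a_k)\}_{k=1}^N$, and $r>0$ satisfies $\|a_k\|\le r$ for all $k$. Collect the outputs and labels into the vectors

$$Y(W)=N^{-1/2}\big(y(a_k,W)\big)_{k=1}^N,\qquad F=N^{-1/2}\big(f(a_k)\big)_{k=1}^N .$$

For $\lambda>0$, the training error and the regularized loss are

$$\ell(W)=\tfrac12\|Y(W)-F\|^2,\qquad \ell_\lambda(W)=\ell(W)+\tfrac\lambda2\|W\|^2 .$$

A *pattern* $S$ is any choice of diagonal matrices $S_{i,k}\in\{0,1\}^{n_i\times n_i}$, for $1\le i\le H+1$ and $1\le k\le N$. Each of the finitely many patterns defines a map

$$Y_S(W)=N^{-1/2}\big(S_{H+1,k}W_H^T\cdots S_{1,k}W_0^Ta_k\big)_{k=1}^N .$$

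A ReLU multiplies its input by $0$ or $1$, so

$$\text{for every } W \text{ there is a pattern } S \text{ with } Y(W)=Y_S(W). \tag{1}$$

The map $Y_S$ is linear in each $W_i$ separately. Since $\|S_{i,k}\|_2\le1$, it satisfies

$$\|Y_S(W)\|\le r\prod_{i=0}^H\|W_i\|_2\qquad\text{for all } W\in\mathbb R^m. \tag{2}$$

### 3.1 Estimating One Coefficient

The following is our only estimate on the network beyond (2).

**Lemma 1.** *Let $S$ be any pattern, let $W,X\in\mathbb R^m$, and let $Q$ be the coefficient of $t^2$ in the polynomial $Y_S(W+tX)$. Then*

$$2\|Q\|\le Hr\,\|W\|_*^{H-1}\|X\|^2 .$$

The reason is that $Q$ has one term for each pair of weight matrices, and each matrix belongs to $H$ pairs. The full proof is in the Appendix, as are all the others.

### 3.2 Piecewise Convexity

In the Hessian of the loss, $Q$ is paired with the residual $Y(W)-F$. This suggests the following quantity.

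**Definition 1.** For $c>0$ and $\lambda>\theta>0$, let

$$\kappa(W)=r\,\|W\|_*^{H-1}\|Y(W)-F\|,\qquad U_c(\lambda,\theta)=\{W : c\,\kappa(W)<\lambda-\theta\}. \tag{3}$$

Since $\|Y-F\|=\sqrt{2\ell}$, the set $U(\lambda,\theta)$ of [7] is exactly $U_c(\lambda,\theta)$ with $c=H(H+1)$. We will allow any $c\ge H$.

The set $U_c(\lambda,\theta)$ is open because $\kappa$ is continuous. If $H\ge2$, then $\kappa(0)=0$ and the set contains the origin. For any $R>0$, the definition also gives

$$\|W\|_*\le R\ \text{ and }\ \ell(W)^{1/2}<\frac{\lambda-\theta}{\sqrt2\,c\,rR^{H-1}}\quad\Longrightarrow\quad W\in U_c(\lambda,\theta). \tag{4}$$

The remaining inclusion in Theorem 1 holds because $\ell_\lambda$ controls both the residual and the weights.

**Lemma 2.** *Let $\epsilon=\inf\ell_\lambda$, and suppose that*

$$\epsilon<\frac{\lambda^{1+1/H}}{2(cr)^{2/H}}.$$

*Then, for some $\theta\in(0,\lambda)$, all global minimizers of $\ell_\lambda$ lie in $U_c(\lambda,\theta)$.*

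We can now state the main theorem precisely. The Hessian of a function $\phi$ is denoted by $\mathbf H(\phi)$.

**Theorem 3 (Piecewise Strong Convexity).** *Let $c\ge H$ and $\lambda>\theta>0$. There are finitely many closed sets $B_S$ covering $\mathbb R^m$, open sets $V_S\supset B_S\cap U_c(\lambda,\theta)$, and polynomials $\phi_S$ such that*

$$\ell_\lambda=\phi_S\ \text{ on } B_S,\qquad \mathbf H(\phi_S)\ge\theta I_m\ \text{ on } V_S .$$

The case $c=H(H+1)$ gives [7, Theorem 3]. In the proof we take $B_S=\{Y=Y_S\}$. This closed set contains every weight whose activation pattern is $S$, and hence the closure of that activation region. The conclusion therefore also holds for the pieces used in [7].

### 3.3 Isolated Local Minima

Taking $X=W$ in Lemma 1 bounds the slope of the loss along a ray. This slope exists even at points where $\ell_\lambda$ is not differentiable.

**Lemma 3.** *For every $W\in\mathbb R^m$,*

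$$\frac{d}{dt}\Big|_{t=1}\ell_\lambda(tW)\ge\big(\lambda-\kappa(W)\big)\|W\|^2 .$$

Thus, wherever $\kappa<\lambda$, slightly shrinking a non-zero weight lowers the loss.

**Theorem 4.** *No non-zero point of the open set $\{\kappa<\lambda\}$ is a local minimum or a differentiable critical point of $\ell_\lambda$. If the origin lies in this set, it is a strict local minimum.*

Since $U_c(\lambda,\theta)\subset\{\kappa<\lambda\}$ for $c\ge1$, Theorem 2 follows. It does so in both senses of "isolated": the minimum is strict, and no other local minimum lies nearby. This recovers Lemmas 5 and 6 of [7]. For a linear network, $Y=Y_S$ with every $S_{i,k}$ the identity, and the same proof gives Lemma 7 of [7].

## 4 An Example

Two restrictions in the statements above are unavoidable, as a single training point shows. This section is not needed for Theorems 1 and 2.

**Proposition 1.** *Fix the architecture, $r>0$ and $\lambda>\theta>0$.*

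1. *If $0<c<H$, there are training data for which the conclusion of Theorem 3 fails on $U_c(\lambda,\theta)$.*
2. *If $H=1$, there are training data for which it fails on every open set containing the origin.*

*In both cases it fails for every choice of finitely many closed pieces and smooth functions.*

The proof restricts the loss to networks with one active neuron per layer, where it is an explicit polynomial in one variable.

## 5 Conclusion

One bound on a quadratic coefficient proves both main theorems of [7], and lowers the constant $H(H+1)$ to its optimal value $H$. The proof also shows a limitation of these theorems: the region they describe contains no local minimum other than the zero network. Strong convexity near a non-zero minimizer would require a finer estimate, such as one that keeps the term $\|P\|^2$ discarded in (5) below.

## 6 Appendix

The first three proofs establish Theorem 1, and the next two establish Theorem 2.

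**Proof of Lemma 1.** By multilinearity, $Q$ is the sum, over $0\le i<j\le H$, of $Y_S$ evaluated at $W$ with $W_i,W_j$ replaced by $X_i,X_j$. By (2), this term has norm at most $r\|W\|_*^{H-1}\|X_i\|_2\|X_j\|_2$. Each index lies in $H$ pairs, so

$$2\sum_{i<j}\|X_i\|_2\|X_j\|_2\le\sum_{i<j}\big(\|X_i\|_2^2+\|X_j\|_2^2\big)\le H\|X\|^2. \qquad\square$$

**Proof of Lemma 2.** At a global minimizer $W$ we have $\|Y(W)-F\|^2\le2\epsilon$ and $\|W\|_*^2\le2\epsilon/\lambda$. Hence $c\,\kappa(W)\le\beta$, where $\beta=cr(2\epsilon)^{H/2}\lambda^{(1-H)/2}$. The hypothesis says exactly that $\beta<\lambda$, so any $\theta\in(0,\lambda-\beta)$ works. $\square$

**Proof of Theorem 3.** For each pattern $S$, define $\phi_S$ and $\kappa_S$ by writing $Y_S$ in place of $Y$ in the formulas for $\ell_\lambda$ and $\kappa$. Set

$$B_S=\{Y=Y_S\},\qquad V_S=\{c\,\kappa_S<\lambda-\theta\}.$$

By continuity $B_S$ is closed and $V_S$ is open, and by (1) the sets $B_S$ cover $\mathbb R^m$. On $B_S$ we have $\phi_S=\ell_\lambda$ and $\kappa_S=\kappa$, so $B_S\cap U_c(\lambda,\theta)\subset V_S$.

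Let $W\in V_S$ and $X\in\mathbb R^m$. Write $Y_S(W+tX)-F=e+tP+t^2Q+O(t^3)$, where $e=Y_S(W)-F$. The coefficient of $t^2$ in $2\phi_S(W+tX)$ is

$$X^T\mathbf H(\phi_S)(W)X=\|P\|^2+2\langle e,Q\rangle+\lambda\|X\|^2 . \tag{5}$$

By Cauchy–Schwarz and Lemma 1, this is at least $(\lambda-H\kappa_S(W))\|X\|^2\ge\theta\|X\|^2$. $\square$

**Proof of Lemma 3.** Choose $S$ as in (1) and take $X=W$ in Lemma 1. Since $Y_S(W+tW)=(1+t)^{H+1}Y(W)$, we have $2Q=H(H+1)Y(W)$, and so

$$(H+1)\|Y(W)\|\le r\|W\|_*^{H-1}\|W\|^2 .$$

The ReLU is positively homogeneous, so $Y(tW)=t^{H+1}Y(W)$ for $t>0$. By Cauchy–Schwarz,

$$\frac{d}{dt}\Big|_{t=1}\ell_\lambda(tW)=(H+1)\langle Y(W)-F,\,Y(W)\rangle+\lambda\|W\|^2\ge(\lambda-\kappa(W))\|W\|^2. \qquad\square$$

**Proof of Theorem 4.** At a local minimum or a differentiable critical point, the derivative in Lemma 3 vanishes. If $\kappa(W)<\lambda$, this forces $W=0$.

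Now suppose $\kappa(0)<\lambda$, and take a ball centred at the origin on which $\kappa<\lambda$. For $W\ne0$ in this ball and $s\in(0,1]$, Lemma 3 at the point $sW$ gives $s\frac{d}{ds}\ell_\lambda(sW)>0$. Since $\ell_\lambda$ is continuous, $\ell_\lambda(W)>\ell_\lambda(0)$. $\square$

**Proof of Proposition 1.** Take $N=1$, $a_1=(r,0,\dots,0)$ and $f(a_1)=b$. Let $E\in\mathbb R^m$ be the weight whose matrices all have a $1$ in position $(1,1)$ and zeros elsewhere. For $s>0$,

$$g(s):=\ell_\lambda(sE)=\tfrac12(b-rs^{H+1})^2+\tfrac\lambda2(H+1)s^2 .$$

Since $\|E\|^2=H+1$ and $\|sE\|_*=s$, whenever $b\ge rs^{H+1}$ we have

$$\frac{g''(s)}{\|E\|^2}=\lambda-H\kappa(sE)+(H+1)r^2s^{2H}. \tag{6}$$

Suppose the conclusion of Theorem 3 holds on an open set containing $sE$. The pieces are closed and finite in number, so every small interval around $s$ has a subinterval that $u\mapsto uE$ maps into a single piece. On that subinterval $g''\ge\theta\|E\|^2$. By continuity, $g''(s)\ge\theta\|E\|^2$. It therefore suffices to make (6) smaller than $\theta$.

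For the first claim, choose $\mu$ with $c\mu<\lambda-\theta<H\mu$. Take $s>0$ so small that $\lambda-H\mu+(H+1)r^2s^{2H}<\theta$, and set $b=rs^{H+1}+\mu/(rs^{H-1})$. Then $\kappa(sE)=\mu$, so $sE\in U_c(\lambda,\theta)$, while (6) is smaller than $\theta$.

For the second claim, let $H=1$ and $b>\lambda/r$. For all small $s>0$, the value of (6) is $\lambda-rb+3r^2s^2$, which is negative. $\square$
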